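# Differential Coding Needs Only log log T Spikes: Optimal Spike Counts for Anytime ANN-to-SNN Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential coding converts an Artificial Neural Network (ANN) into a Spiking Neural Network (SNN) by letting a spike at time-step $t$ correct the encoded value by an amount proportional to $1/t$. It was designed so that neurons fall silent once they are accurate, but the number of spikes they actually fire has only been measured. This article determines that number. A differential neuron turns out to run the greedy algorithm for Egyptian fractions. From this we prove that every converted locally Lipschitz network has error $O(1/t)$ at each time-step $t$, while each neuron fires $O(\log\log T)$ spikes in $T$ steps. Conversely, every spike code with this accuracy needs $\log_2\log T-O(1)$ spikes for almost every value. A single differential neuron is therefore optimal up to an additive constant. Deeper neurons are not, since a neuron that depends on $R$ inputs fires at least $R\log_2\log T-O(1)$ times. One input-independent pacemaker per layer removes this loss: every neuron then fires at most $1+\log_2\log_2T$ spikes, all positive, at any depth and width.

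## 1. Introduction

SNNs communicate through discrete events, and their synaptic energy is usually estimated by counting those events. ANN-to-SNN conversion obtains accurate SNNs from pre-trained models (Cao et al., 2015; Rueckauer et al., 2017). Under rate coding, a neuron represents its activation with error $O(1/t)$ after $t$ steps. The code is *anytime*, meaning that the user may stop whenever the accuracy suffices. However, a nonzero activation costs $\Theta(T)$ spikes in $T$ steps.

Huang et al. (2025) introduced differential coding to reduce this cost. Their encoded value stays constant between spikes, and they argue that a neuron stops firing once it is precise enough. Yet the precision demanded of the neuron also increases with $t$, and each late spike disturbs all later layers. This raises a question. How many spikes does a differential network fire, and could another anytime code fire fewer?

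We answer both parts. The contributions are the following.

- We identify the spike times of a differential neuron with the denominators of a greedy Egyptian fraction, and prove an $O(\log\log T)$ bound for whole networks, including CNNs and Transformers.
- We prove a lower bound of $\log_2\log T-O(1)$ for arbitrary encoders and decoders.
- We find two sources of waste. The hardware version of the neuron fires $\log_3T+O(1)$ spikes. In a network, unsynchronized inputs multiply the optimal count by at least the size of the receptive field.
- We give a training-free conversion that keeps the neuron and the coding unchanged and attains the lower bound at every neuron.

## 2. Related Works

### 2.1. Coding Schemes for ANN-to-SNN Conversion

Phase coding (Kim et al., 2018) and few-spike neurons (Stöckl & Maass, 2021) reach a prescribed precision $\varepsilon$ with $O(\log(1/\varepsilon))$ spikes. Time-to-first-spike conversion uses one spike per neuron and can process the layers in consecutive windows (Stanojevic et al., 2023). In discrete time, all of these fix the precision before inference begins. Our construction borrows the consecutive windows.

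Transmitting changes in activations is the idea behind sigma-delta networks (O'Connor & Welling, 2017), and decreasing step sizes appear in the neuron of Oh & Lee (2024). Differential coding has recently been used for control and for vision-language-action models (Xu et al., 2026; Wang et al., 2026). For a related predictive scheme, Liu et al. (2026) show that firing at $3/4$ of a threshold minimizes the error of a single step. Oh & Lee (2026) bound the tracking error of leaky neurons. We know of no sublinear bound on the spike count of differential coding.

### 2.2. Spike Counts and Greedy Expansions

Guo et al. (2026) give an $\Omega(\varepsilon^{-2})$ spike bound for rate-coded attention. They assume firing rates bounded away from zero, which excludes the codes studied here. The information carried by event times is also studied in control (Khojasteh et al., 2016). The closest analogue of our bounds is the $\Theta(\log\log T)$ regret for posted prices of Kleinberg & Leighton (2003), whose algorithm also squares its precision in each phase. Our lower bound adapts the use of the Kraft inequality with the Borel–Cantelli lemma from pointwise source coding (Barron, 1985).

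The greedy expansion into unit fractions is due to Fibonacci and Sylvester (1880). Erdős, Rényi & Szüsz (1958) showed that its denominators form a Markov chain and almost surely grow doubly exponentially. We include proofs of the classical facts that we use.

## 3. Preliminaries

### 3.1. Multi-Threshold Neuron

The Multi-Threshold (MT) neuron has thresholds $\pm\delta,\pm2\delta,\dots,\pm\theta$, where $\theta=2^{n-1}\delta$. At membrane potential $m$ it outputs

$$
Q(m)=\begin{cases}0,&|m|<\alpha\delta,\\ \text{the threshold nearest to }m,&\text{otherwise,}\end{cases}
$$

with a fixed rule for ties. Huang et al. (2025) define the neuron with $\alpha=1$, which we call the **reference rule**. Their Section 4.3 and Algorithm 3 instead read the exponent bits of $\frac43m$. This gives $\alpha=\frac34$, which we call the **hardware rule**.

Under either rule, a spike has the sign of $m$ and satisfies $|m|\ge\frac34|Q(m)|$. Whenever the neuron fires,

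$$
|m-Q(m)|\le|m|-\tfrac\delta2,\qquad\text{and}\qquad |m-Q(m)|\le\tfrac13|m|\ \text{ if }|m|\le\theta. \tag{1}
$$

### 3.2. Differential Coding in ANN-to-SNN Conversion

A neuron with outputs $x[t]$ encodes the value

$$
r[t]=r[t-1]+\frac{x[t]}t,\qquad r[0]=0.
$$

Number the spiking neurons of a feedforward network in topological order. The first $d$ carry a static input $a=(a_1,\dots,a_d)$. For $i>d$, the ANN activation is $a_i=F_i(a_1,\dots,a_{i-1})$.

The linear layers and graded units of Huang et al. (2025) apply $F_i$ exactly to the encoded values. Neuron $i$ therefore follows the **target** $y_i[t]=F_i(r_1[t],\dots,r_{i-1}[t])$. An input neuron follows $y_j[t]=a_j$.

At step $t$, the differential neuron adds two currents to its previous potential $v[t-1]$. These are the stored difference $y[t-1]-r[t-1]$ and the incoming signal $t(y[t]-y[t-1])$. It then fires and resets by subtraction. Starting from $v[0]=0$, induction gives

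$$
m[t]=t\,(y[t]-r[t-1]),\qquad x[t]=Q(m[t]),\qquad v[t]=m[t]-x[t]=t\,(y[t]-r[t]). \tag{2}
$$

We write $N(T)$ for the number of steps $t\le T$ with $x[t]\ne0$. Arithmetic is exact, and "almost every" refers to Lebesgue measure. Unless stated otherwise, constants in $O(\cdot)$ may depend on the network and the input.

## 4. Method

We first count the spikes of one neuron and then of a network. Next we prove the lower bound and measure how far a network is from it. Finally, we close the gap. Appendix A summarizes the resulting conversion.

### 4.1. Spike Count of a Differential Neuron

**Definition 4.1.** A neuron is *settled* at step $t$ if $|v[t]|<\alpha\delta$. In particular, it is settled at every silent step. The *Sylvester digits* of $z\in(0,1)$ are defined by $z_0=z$, $t_k=\lceil1/z_{k-1}\rceil$ and $z_k=z_{k-1}-1/t_k$, stopping if $z_k=0$.

**Lemma 4.2.** *Suppose a neuron is settled at $t_0\ge3$ and its target equals $y$ from $t_0$ on. Let $\varepsilon=y-r[t_0]$. If $\varepsilon=0$, it never fires again. Otherwise its later spike times $t_1<t_2<\cdots$ behave as follows.*

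*(a) Under the reference rule they are the Sylvester digits of $|\varepsilon|/\delta$, and each spike equals $\delta\operatorname{sgn}\varepsilon$. Moreover, $t_{k+1}-1\ge t_k(t_k-1)$.*

*(b) Under the hardware rule there are infinitely many. They satisfy $t_{k+1}\ge3t_k$ for all $k$, and $t_{k+1}\le3t_k+15$ for $k\ge2$.*

**Theorem 4.3.** *Let the target be a constant $a\in[-\theta,\theta]$, and let $t_*=\max(n,3)$. Under both rules, $|r[t]-a|<\delta/t$ for $t\ge t_*$.*

*(a) Under the reference rule, $N(T)\le\log_2\log_2T+t_*+1$ for all $T\ge2$. The neuron eventually stops firing if and only if $a/\delta$ is rational.*

*(b) Under the hardware rule, $N(T)=\log_3T+O(1)$ for all but finitely many $a$.*

Appendices B and C give the proofs. A reference neuron waits until the correction $\delta/t$ matches its error, which leaves an error of order $1/t^2$. A hardware neuron fires earlier and overshoots by about a third of its error.

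The rules agree for $|m|\ge\delta$. Hence one extra comparison, which suppresses the spike when $|m|<\delta$, restores the doubly logarithmic count in hardware.

### 4.2. Spike Count of a Converted Network

**Theorem 4.4.** *Let every $F_i$ be locally Lipschitz. For every input, every choice of thresholds and every neuron $i$, we have $|r_i[t]-a_i|=O(1/t)$. Moreover, $N_i(T)=O(\log\log T)$ under the reference rule, and $N_i(T)=O(\log T)$ under the hardware rule.*

Appendix D gives the proof. The hypothesis covers convolutions, ReLU, GeLU, pooling, Softmax, matrix products, skip connections, and LayerNorm with a positive stabilizing constant.

### 4.3. Lower Bound for Anytime Spike Codes

**Definition 4.5.** Let $\Sigma$ be a finite set of spike types. A *decoder* is any sequence of maps $D_t:(\Sigma\cup\{0\})^t\to\mathbb R^q$. A spike train $x$ is an *anytime code* for $b\in\mathbb R^q$ if $\|D_t(x[1],\dots,x[t])-b\|_\infty=O(1/t)$.

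No restriction is placed on how the train is produced. The decoder may also use the information carried by silence.

**Theorem 4.6.** *For every decoder and almost every $b\in\mathbb R^q$, every anytime code for $b$ satisfies*

$$
N(T)\ge\frac{\ln\ln T}{\ln(1+1/q)}-O(1).
$$

*For $q=1$ this reads $N(T)\ge\log_2\log T-O(1)$.*

Appendix E gives the proof. Together with Theorem 4.3, it shows that **for almost every activation, no anytime code saves more than a bounded number of spikes over the reference neuron.**

The theorem also covers population codes, by taking $\Sigma$ to be the set of nonzero joint outputs. Any population needs at least $d\ln\ln T-O(1)$ spikes for almost every vector in $\mathbb R^d$. Thus $d$ separate differential neurons are asymptotically within a factor $1/\ln2<1.45$ of every joint code.

### 4.4. Cost of Unsynchronized Inputs

On the time scale $\log_2\ln t$, each input neuron is asymptotically periodic with period one. Its phase depends on its input. A later neuron has to respond separately to every phase.

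**Theorem 4.7.** *In the setting of Theorem 4.4, use the reference rule. Suppose that $a\mapsto a_i$ is continuously differentiable on an open set of full measure. Let $R_i(a)$ be the number of inputs $j$ with $\partial a_i/\partial a_j\ne0$. For every choice of thresholds and almost every $a$,*

$$
N_i(T)\ge R_i(a)\log_2\log T-O(1).
$$

The loss becomes exponential when the width is large compared with $\log T$. Average pooling already shows this.

**Theorem 4.8.** *Let the $d$ inputs be independent and uniform on $(0,1)$, and let one further neuron compute their mean. Give all neurons the reference rule with $n=1$ and $\theta=1$. If $d\ge(\ln T)^6$, then with probability tending to one as $T\to\infty$, the last neuron fires*

$$
\Theta\!\left(\frac{\ln T}{\ln\ln T}\right)
$$

*spikes in $T$ steps. The implied constants are absolute.*

Appendices F and G give the proofs. By Theorem 4.7, calibrating thresholds cannot make a neuron with $R_i\ge2$ optimal. We therefore control the phases directly.

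### 4.5. Pacemaker Conversion

**Assumption 4.9.** The ANN has layers $a^1=a$ and $a^l=F^l(a^{l-1})$ for $2\le l\le L$. Each $F^l$ is $K$-Lipschitz in the maximum norm, where $K\ge1$. The admissible inputs satisfy $\|a^l\|_\infty\le A$ for all $l$, where $A>0$.

**Definition 4.10.** For $k\ge0$ and $1\le l\le L$, set

$$
u_k=16L\cdot2^{2^k},\qquad p_l=2L+2l-2,\qquad \theta_l=2^{11}L^3A\,\big(K(1+1/L)\big)^{l-1}.
$$

The *pacemaker* of layer $l$ emits spikes of amplitude $\theta_lp_l/(p_l+1)$ at the times $p_lu_k$. Under differential coding it encodes

$$
P^l[t]=\sum_{k:\ p_lu_k\le t}\frac{\theta_l}{(p_l+1)u_k}.
$$

Layer $l$ consists of reference neurons with $n=1$ and threshold $\theta_l$. The pacemaker is added to each coordinate before these neurons and subtracted after them:

$$
y^l[t]=F^l(s^{l-1}[t])+P^l[t],\qquad s^l[t]=r^l[t]-P^l[t].
$$

For $l=1$, the term $F^1(s^0[t])$ stands for $a$.

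Adding and then removing a known signal is the principle of subtractive dither (Roberts, 1962). Here each pulse gives all neurons in a layer nearly the same error, so they all fire in the same window. The exact firing times carry the corrections.

**Theorem 4.11.** *Under Assumption 4.9, for every admissible input, each neuron of layer $l$ fires exactly once in each window $[p_lu_k,(p_l+2)u_k)$ and at no other time. All spikes are positive. For all $T\ge2$ and $t\ge1$,*

$$
N(T)\le1+\log_2\log_2T,\qquad \|s^l[t]-a^l\|_\infty\le\frac{2\theta_l}{t}\le\frac{2^{14}L^3K^{l-1}A}{t}.
$$

Appendix H gives the proof. The spike bound is independent of depth, width and weights. The factor $K^{l-1}$ is the worst-case amplification of an input error by the ANN itself, and the remaining overhead is polynomial in $L$. The negative threshold, whose necessity Huang et al. (2025) list as a limitation, is never used.

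The count is optimal up to an additive constant among conversions in which each activation is decoded from its own neuron with error $O(1/t)$. Indeed, on an open set where an activation is $C^1$ with nonzero gradient, preimages of null sets are null. Theorem 4.6 therefore applies to that neuron for almost every input in the set.

## 5. Comparison of Results

Table 1 collects the bounds. They are proved rather than measured, and we report no experiments.

**Table 1.** Spikes per neuron in $T$ steps at error $O(1/t)$, for typical inputs.

| Scheme | Setting | Spikes |
|---|---|---|
| Rate coding | one neuron | $\Theta(T)$ |
| Differential, hardware rule | one neuron | $\log_3T+O(1)$ |
| Differential, reference rule | one neuron | $\log_2\log T+O(1)$ |
| Differential, reference rule | fixed network, $R\ge1$ relevant inputs | $\Theta(\log\log T)$, at least $R\log_2\log T-O(1)$ |
| Differential, reference rule | wide average pooling | $\Theta(\log T/\log\log T)$ |
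| **Pacemaker conversion** | any depth and width | at most $1+\log_2\log_2T$ |
| **Any anytime code** | one value | at least $\log_2\log T-O(1)$ |

As an example, take $a=\pi-3$, $n=1$ and $\theta=1$. The reference neuron fires at steps $8,\ 61,\ 5020,\ 128541455,\dots$. The hardware neuron fires at $6,\ 30,\ 91,\ 275,\ 828,\dots$. In $10^8$ steps they emit 3 and 15 spikes respectively, while a rate-coded neuron emits about 14 million.

## 6. Conclusion

The spike cost of anytime accuracy $O(1/t)$ is $\log_2\log T+O(1)$ per value. A differential neuron attains this cost because it computes a greedy Egyptian fraction. Converted networks keep the order $\log\log T$, and pacemakers recover the exact optimum at every neuron.

The results have limitations. They concern static inputs and exact arithmetic, and they count spikes but not membrane updates. The pacemaker schedule needs horizons far beyond the 2 to 64 steps used in current benchmarks. Without pacemakers, we have bounded the leading constant of a deep network but not determined it.

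## A. Overall Algorithm

**Algorithm 1: Pacemaker conversion**

**Input:** an ANN with constants $L,K,A$ as in Assumption 4.9.

1. Convert the linear and nonlinear modules as in Huang et al. (2025).
2. Give layer $l$ reference neurons with $n=1$ and threshold $\theta_l$.
3. At each time $p_lu_k$, add $\theta_lp_l/(p_l+1)$ to the incoming signal of every neuron in layer $l$.
4. At the same time, subtract that amount from the signal entering the next module.

**Output:** the encoded value $s^L[t]$, which may be read at any step.

## B. Proof of Lemma 4.2

Until the next spike, (2) gives $m[t]=t\varepsilon$. This settles the case $\varepsilon=0$. Otherwise $t_1=\lceil\alpha\delta/|\varepsilon|\rceil>t_0$, and

$$
\alpha\delta\le|m[t_1]|<\alpha\delta\frac{t_1}{t_1-1}\le\frac43\alpha\delta. \tag{3}
$$

The nearest threshold is therefore $\delta\operatorname{sgn}\varepsilon$.

(a) The new residual $y-r[t_1]$ equals $(|\varepsilon|-\delta/t_1)\operatorname{sgn}\varepsilon$. By (3),

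$$
0\le|\varepsilon|-\frac\delta{t_1}<\frac{\delta}{t_1(t_1-1)}.
$$

This is one step of the Sylvester algorithm. The neuron is settled again, and the next digit, if any, exceeds $t_1(t_1-1)$. Induction proves the claim.

(b) Now (3) gives $|m[t_1]|<\delta$, and

$$
0\le\frac{\delta(t_1-4)}{4(t_1-1)}<|v[t_1]|=\delta-|m[t_1]|\le\frac\delta4.
$$

The neuron is settled with a nonzero residual, so $t_2=\lceil3\delta t_1/(4|v[t_1]|)\rceil\ge3t_1$. The same argument applies at each spike. For $k\ge2$ we have $t_k\ge12$, and hence

$$
t_{k+1}\le\frac{3t_k(t_k-1)}{t_k-4}+1\le3t_k+15.\qquad\square
$$

## C. Proof of Theorem 4.3

Suppose the neuron is unsettled at all steps $1,\dots,n$. Then it fires at each of them. By (1), (2) and induction,

$$
|m[t]|\le\frac{t\theta}{3^{t-1}}\le\theta,\qquad |v[t]|\le\frac{t\theta}{3^t}.
$$

Thus $|v[n]|\le n2^{n-1}3^{-n}\delta\le4\delta/9$, a contradiction.

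Next, suppose the neuron is settled at $t-1\ge1$, so that $|m[t]|<2\alpha\delta$. If it fires with $|m[t]|\le\theta$, it is settled by (1). If it fires with $|m[t]|>\theta$, then $n=1$ and $|v[t]|<(2\alpha-1)\delta\le\alpha\delta$. Hence it is settled at every $t\ge n$, which gives the error bound. We apply Lemma 4.2 with $t_0=t_*$.

(a) We have $t_k-1\ge3^{2^{k-1}}$. So $t_k\le T$ implies $k\le1+\log_2\log_2T$, which gives the count.

If the neuron stops firing, then $a$ equals its final encoded value, which is a rational multiple of $\delta$. Conversely, a Sylvester step sends $p/q$ to $(pt-q)/(qt)$ with $0\le pt-q<p$. The numerators decrease, so the expansion of a rational number terminates.

(b) There are finitely many possible values of $r[t_*]$. For every other $a$, Lemma 4.2(b) gives $t_k=\Theta(3^k)$. $\square$

## D. Proof of Theorem 4.4

**Step 1: The error.** We use induction on $i$ and omit that index. The induction hypothesis and local Lipschitz continuity give $|y[t]-a|\le B/t$ for some $B$. For input neurons, $B=0$.

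Let $e[t]=a-r[t]$ and $C=B+2\theta$. There are two cases at step $t$.

- If $|e[t-1]|\ge(B+\theta)/t$, then $m[t]$ has the sign of $e[t-1]$ and $|m[t]|\ge\theta$. Hence $|e[t]|=|e[t-1]|-\theta/t$.
- Otherwise, $|e[t]|\le C/t$.

The harmonic series diverges, so the second case occurs infinitely often. For $t\ge C/\theta$ we have $C/t-\theta/(t+1)\le C/(t+1)$. Once $|e[t]|\le C/t$ holds at such a step, it therefore holds forever. In particular, $|v[t]|\le V$ for some constant $V$ and all $t$.

**Step 2: Intervals of constant target.** Let $W_u=[u,u^2]$ under the reference rule and $W_u=[u,2u]$ under the hardware rule, with $u\ge3+4V/\delta$. Let $I\subseteq W_u$ be an interval on which $y$ is constant. For $t-1,t\in I$,

$$
|m[t]|=\frac t{t-1}|v[t-1]|\le|v[t-1]|+\frac\delta4.
$$

By (1), a spike at $t$ lowers $|v|$ by at least $\delta/4$. So at most $1+4V/\delta$ spikes precede the first silent step of $I$, or its end. After a silent step, Lemma 4.2 allows at most one more spike in $I$.

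**Step 3: The count.** The target of neuron $i$ changes only when an earlier neuron fires. Write $N_i(W)$ for its number of spikes in $W$. For large $u$, Step 2 gives

$$
N_i(W_u)\le\Big(2+\frac{4V_i}{\delta_i}\Big)\Big(1+\sum_{j<i}N_j(W_u)\Big).
$$

By induction, $N_i(W_u)$ is bounded independently of $u$. Apart from a fixed initial segment, $[1,T]$ is covered by $O(\log\log T)$ windows $[u,u^2]$, or by $O(\log T)$ windows $[u,2u]$. $\square$

## E. Proof of Theorem 4.6

**Step 1: Weights of histories.** Let $S=|\Sigma|$ and $f(t)=t(1+\ln t)^2$, so that $\sum_{t\ge1}1/f(t)\le2$. A *history* $h$ of length $k$ lists spike times $t_1<\dots<t_k$ and their types. Define

$$
H(h)=\sum_{j=1}^k\ln\big(4Sf(t_j)\big),\qquad \tau(h)=\big\lceil e^{H(h)/q}\big\rceil .
$$

Summing independently over times and types gives

$$
\sum_{h\text{ of length }k}e^{-H(h)}\le2^{-k}. \tag{4}
$$

**Step 2: The exceptional set.** Let $c(h)$ be the decoder's output at time $\tau(h)$ on the train whose only spikes are those of $h$. For a positive integer $C$, let $E_{C,k}$ be the union of the cubes

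$$
\{b:\|b-c(h)\|_\infty\le C/\tau(h)\}
$$

over all histories of length $k$. By (4), its volume is at most $(2C)^q2^{-k}$. By the Borel–Cantelli lemma, almost every $b$ lies in only finitely many $E_{C,k}$, for each $C$.

There are countably many trains with finitely many spikes, and each codes for at most one value. We exclude these values as well.

**Step 3: Growth of the spike times.** Take a remaining $b$ and an anytime code for it with error at most $C/t$. Let $h_k$ be its first $k$ spikes, and let $H_k=H(h_k)$.

If $t_{k+1}>\tau(h_k)$, the decoder outputs $c(h_k)$ at time $\tau(h_k)$, and so $b\in E_{C,k}$. For all large $k$ we therefore have $t_{k+1}\le\tau(h_k)$, and thus $\ln t_{k+1}\le H_k/q+1$. With $\rho=1+1/q$, this gives

$$
H_{k+1}\le\rho H_k+2\ln(H_k+2)+1+\ln(4S).
$$

In particular $H_{k+1}=O(H_k)$, so $\ln(H_k+2)=O(k)$. Substituting this bound yields

$$
\rho^{-(k+1)}H_{k+1}\le\rho^{-k}H_k+O(k\rho^{-k}).
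$$

The last term is summable. Hence $\ln t_k\le H_k\le B\rho^k$ for some $B$ and all $k$, and $N(T)\ge\lfloor\log_\rho((\ln T)/B)\rfloor$. $\square$

## F. Proof of Theorem 4.7

We begin with a lemma on Sylvester digits. Part (a) and the existence of the limit in (b) are classical (Erdős et al., 1958).

**Lemma F.1.** *Let $z$ be uniform on $(0,1)$ with Sylvester digits $t_k$, and put $w_k=t_k-1$.*

*(a) The numbers with given first $k$ digits form an interval of length $1/(w_k(w_k+1))$. For integers $U\ge w_k(w_k+1)$,*

$$
\Pr(w_{k+1}\ge U\mid t_1,\dots,t_k)=\frac{w_k(w_k+1)}U.
$$

*Also, $\Pr(w_1\ge U)=1/U$ for integers $U\ge1$.*

*(b) The limit $\xi=\lim_k2^{-k}\ln t_k$ almost surely exists in $(0,\infty)$, and its distribution has no atoms.*

*Proof.* (a) The digit $t$ corresponds to the interval $[1/t,1/(t-1))$. Subtracting $1/t$ maps this onto $[0,1/(t(t-1)))$. Apart from $0$, the image is a union of whole digit intervals. By induction, $z_k$ is conditionally uniform on $[0,1/(w_k(w_k+1)))$. Finally, $w_{k+1}\ge U$ means $z_k<1/U$.

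(b) The sequence $X_k=2^{-k}\ln w_k$ increases and $X_2>0$. So it has a limit $\xi\in(0,\infty]$. Condition on $t_1,\dots,t_k$.

By (a) and a union bound, with probability at least $1/2$ we have $w_{k+j+1}\le2^{j+3}w_{k+j}^2$ for every $j\ge0$. In that event,

$$
\xi-X_k\le2^{-k}\ln2\sum_{j\ge0}(j+3)2^{-j-1}=4\cdot2^{-k}\ln2.
$$

With probability at least $2^{-9}$ we have $w_{k+1}\ge2^9w_k^2$, and then $\xi-X_k\ge4.5\cdot2^{-k}\ln2$.

A fixed value $c\in(0,\infty]$ cannot satisfy both bounds. Hence $\Pr(\xi=c\mid t_1,\dots,t_k)\le1-2^{-9}$ for every $k$. Lévy's zero-one law now gives $\Pr(\xi=c)=0$. $\square$

We now prove the theorem.

**Step 1: Distinct phases.** By Step 2 of Appendix D, input neuron $j$ has a first settled step $t_0\ge3$. For almost every $a_j$ we can write

$$
a_j=r_j[t_0]\pm\delta_jz,\qquad z\in(0,1).
$$

By Lemma 4.2, the later spike times $t_{j,1},t_{j,2},\dots$ are the digits of $z$.

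Call the sign together with the outputs up to $t_0$ the *prefix*. There are countably many prefixes, and for each of them $a_j$ is an affine function of $z$. By Lemma F.1, $\xi_j=\lim_k2^{-k}\ln t_{j,k}$ is finite and positive almost everywhere, and each of its level sets is null. Since $\xi_j$ depends only on $a_j$, Fubini's theorem shows that the numbers $\log_2\xi_j$ are pairwise distinct modulo $1$ for almost every $a$.

**Step 2: Every late input spike requires a response.** We claim that for almost every $a$ with $\partial a_i/\partial a_j\ne0$, neuron $i$ fires in

$$
J_{j,k}=[\,t_{j,k+1},\ k^4t_{j,k+1}\,]
$$

for all large $k$.

Up to a null set, such $a$ are covered by countably many open boxes, on each of which $\partial a_i/\partial a_j$ is continuous and at least some $c>0$ in absolute value. Fix one box, all inputs other than $a_j$, a prefix, and a positive integer $C$.

For each choice of the first $k$ digits of $z$, consider an auxiliary run. In it, neuron $j$ emits the prefix and these $k$ spikes and is then silent forever. All other neurons obey (2). Let $\mathcal V$ be the set of values taken by $r_i$ in this run while neuron $i$ has fired at most $k^2$ spikes. Then $|\mathcal V|\le k^2+1$, and $\mathcal V$ depends on $z$ only through its first $k$ digits.

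Call $z$ *$k$-bad* if the corresponding input lies in the box and

$$
\operatorname{dist}(a_i,\mathcal V)\le\frac{C}{k^4w_k(w_k+1)}.
$$

In the box, $a_i$ is monotone in $z$ with slope at least $c\delta_j$ in absolute value. The $k$-bad points therefore fill at most a fraction $2C(k^2+1)/(c\delta_jk^4)$ of each interval in Lemma F.1(a). This fraction is summable in $k$. So for almost every $z$ and every $C$, the point $z$ is $k$-bad only finitely often.

Take such a $z$ for which the true run has the chosen prefix and $\xi_j<\infty$. Theorem 4.4 provides a $C$ with $|r_i[t]-a_i|\le C/t$ for all $t$. It also gives $N_i(t_{j,k+1})=O(k)$.

The true and auxiliary runs agree before $t_{j,k+1}$. Hence $r_i[t_{j,k+1}-1]\in\mathcal V$ for large $k$. If neuron $i$ were silent on $J_{j,k}$, this value would be within $C/(k^4t_{j,k+1})$ of $a_i$. Since $t_{j,k+1}>w_k(w_k+1)$, the point $z$ would be $k$-bad. The claim follows by Fubini's theorem and a countable union over boxes and prefixes.

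**Step 3: Counting the responses.** Uniformly for $t\in J_{j,k}$,

$$
\log_2\ln t=k+1+\log_2\xi_j+o(1).
$$

By Step 1, these intervals are pairwise disjoint after finitely many are removed. Each of the $R_i(a)$ relevant inputs contributes $\log_2\ln T-O(1)$ of them inside $[1,T]$. By Step 2, all but finitely many contain a spike of neuron $i$. $\square$

## G. Proof of Theorem 4.8

Since $n=1$ and $a_j\in(0,1)$, input neuron $j$ emits positive spikes exactly at the Sylvester digits of $a_j$. Also, $0\le a_j-r_j[t]<1/t$ for every $t$.

Let $\kappa_t$ be the fraction of input neurons firing at step $t$. The last neuron has a nondecreasing target $y$, and

$$
m[t]=\frac t{t-1}v[t-1]+\kappa_t\quad(t\ge2),\qquad v[t]\ge0. \tag{5}
$$

**Step 1: Input spikes occur at every scale.** We claim that, for real $U\ge3$, a uniform input has some $w_k\in[U,2U)$ with probability at least $c(\ln U)^{-5}$, where $c>0$ is absolute.

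Choose $U_1<\dots<U_k=U$ with $U_{j+1}=8U_j^2$ and $U_1\in[3,72)$. Since $8U=(8U_1)^{2^{k-1}}$, we have $2^k=O(\ln U)$. For every real $X\ge3$,

$$
\frac1{\lceil X\rceil}-\frac1{\lceil2X\rceil}\ge\frac1{4X}.
$$

By Lemma F.1(a), $w_1\in[U_1,2U_1)$ with probability at least $1/288$. If $w_j\in[U_j,2U_j)$, then $U_j^2\le w_j(w_j+1)\le U_{j+1}$. Hence $w_{j+1}\in[U_{j+1},2U_{j+1})$ with conditional probability at least $1/32$. Multiplying these probabilities proves the claim.

**Step 2: The lower bound.** Let $U$ be a power of two in $[4,T]$. By Step 1 and the Chernoff bound, at least $\frac c2d(\ln T)^{-5}$ inputs fire in $(U,2U]$, except with probability at most $T^{-c/8}$. With probability tending to one, this holds for all such $U$. In that event, for $4\le t\le T/4$,

$$
y[4t]-y[t]\ge\frac{c}{8t(\ln T)^5}.
$$

Suppose the last neuron is silent on $(t,t']$ with $t'\ge4t$. Since $r[t]\le y[t]$, we get $1>m[t']\ge t'(y[4t]-y[t])$. So the neuron fires in $(t,Ct(\ln T)^5]$ for every such $t$, where $C$ is absolute. This gives $N(T)=\Omega(\ln T/\ln\ln T)$.

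**Step 3: The potential is at most 2.** Let $\bar a$ be the mean input and $e[t]=\bar a-r[t]$. We show that $e[t]\le2/t$, which implies $v[t]\le2$. This is clear for $t\le2$.

Let $t\ge3$. If $e[t-1]<2/t$, there is nothing to prove, because $r$ is nondecreasing. Otherwise $m[t]>1$, the neuron fires, and $e[t]\le2/(t-1)-1/t\le2/t$.

**Step 4: The upper bound.** Let $T$ be large and $\Lambda=\sqrt{\ln T}$. Divide $[8\Lambda,T]$ into $O(\ln T/\ln\Lambda)$ intervals $[u,\Lambda u)$, truncating the last one.

Theorem 4.3 gives $\sum_{t\le T}\kappa_t=O(\ln\ln T)$. Summing (5) over one interval bounds its number of spikes by

$$
2+\sum_t\Big(\kappa_t+\frac2{t-1}\Big)=O(\ln\ln T).
$$

Only $O(\Lambda\ln\ln T)$ intervals have $\sum_t\kappa_t>1/(4\Lambda)$.

Consider any other interval. Each firing step in it lowers $v$ by at least $1/2$, so it begins with at most four consecutive spikes. A spike at a step $t$ that follows a silent step leaves $v[t]<1/(t-1)+\kappa_t$. For the rest of the interval the potential is at most

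$$
\Lambda\Big(\frac1{t-1}+\frac1{4\Lambda}\Big)<1.
$$

Such an interval therefore contains at most five spikes. In total,

$$
N(T)=O\Big(\Lambda+\Lambda(\ln\ln T)^2+\frac{\ln T}{\ln\Lambda}\Big)=O\Big(\frac{\ln T}{\ln\ln T}\Big).\qquad\square
$$

## H. Proof of Theorem 4.11

Epoch $0$ is $[1,4Lu_0)$, and epoch $k\ge1$ is $[4Lu_{k-1},4Lu_k)$. Since $u_k\ge2u_{k-1}$, epoch $k$ contains the consecutive windows

$$
W_l=[p_lu_k,(p_l+2)u_k),\qquad l=1,\dots,L.
$$

Put $b_k=1/(64L^2u_k)$. The relation $u_{k+1}=u_k^2/(16L)$ gives

$$
b_{k+1}=\frac1{4Lu_k^2}\le b_k,\qquad tb_k\le\frac1{16L}\ \text{ for $t$ in epoch }k. \tag{6}
$$

We prove by induction on $k$ that, on entering epoch $k$,

$$
\|s^l-a^l\|_\infty\le\theta_lb_k\qquad\text{for all }l. \tag{7}
$$

This holds for $k=0$, because $s^l[0]=0$ and $\theta_lb_0\ge\theta_1b_0=A$.

Fix $k$, and let $\sigma_l=\theta_l/((p_l+1)u_k)$ be the jump of $P^l$ at the first step of $W_l$. We show that each neuron of layer $l$ passes through three stages in this epoch.

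1. Before $W_l$, it is silent and its coordinate of $s^l$ keeps its old value.
2. From the start of $W_l$, that coordinate is lowered by $\sigma_l$. This lasts until the neuron emits a positive spike inside $W_l$.
3. From that spike on, the coordinate is constant and lies within $l\theta_l/(2Lu_k)^2$ of the ANN activation.

By (6), the error in stage 3 is at most $\theta_lb_{k+1}$. Thus in stages 1 and 3 the error is at most $\theta_lb_k$, and in stage 2 it is at most $\theta_lb_k+\sigma_l$.

We verify the stages by induction on $l$, using $K\theta_{l-1}\le\theta_l$. For $l=1$, the terms from the previous layer are absent.

**Step 1: Silence before the window.** Let $t$ precede $W_l$, and suppose the neuron has been silent so far in the epoch. If $t\notin W_{l-1}$, the previous layer is in stage 1. By (2), (6) and (7),

$$
|m[t]|\le t(K\theta_{l-1}+\theta_l)b_k\le\frac{\theta_l}{8L}.
$$

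If $t\in W_{l-1}$, this bound increases by at most

$$
tK\sigma_{l-1}\le K\theta_{l-1}\Big(1+\frac1{2L}\Big)=\theta_l\,\frac{2L+1}{2L+2}\le\theta_l\Big(1-\frac1{4L}\Big).
$$

In both cases $|m[t]|<\theta_l$, so the neuron stays silent.

**Step 2: One spike in the window.** From the start of $W_l$ to the end of the epoch, the previous layer is in stage 3. The target is therefore constant. Until the neuron fires,

$$
m[t]=t(\sigma_l+\varepsilon),\qquad|\varepsilon|\le2\theta_lb_k=\frac{\theta_l}{32L^2u_k},
$$

where $\varepsilon$ is its coordinate of $F^l(s^{l-1})$ minus its old value of $s^l$. Since $p_l+2\le4L$,

$$
\frac{\theta_l}{(p_l+\frac32)u_k}<\sigma_l+\varepsilon<\frac{\theta_l}{(p_l+\frac12)u_k}.
$$

The neuron emits a positive spike at $t^*=\lceil\theta_l/(\sigma_l+\varepsilon)\rceil$. As $u_k$ is even,

$$
(p_l+\tfrac12)u_k<t^*\le(p_l+\tfrac32)u_k,
$$

and so $t^*\in W_l$.

**Step 3: Accuracy and silence after the spike.** The neuron's coordinate of $y^l-r^l=F^l(s^{l-1})-s^l$ now satisfies

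$$
0\le\sigma_l+\varepsilon-\frac{\theta_l}{t^*}<\frac{\theta_l}{t^*(t^*-1)}\le\frac{\theta_l}{(2Lu_k)^2}.
$$

For the rest of the epoch $t<4Lu_k$, so its potential is below $\theta_l/(Lu_k)$ and it stays silent. Its distance from the ANN activation is at most

$$
\frac{K(l-1)\theta_{l-1}+\theta_l}{(2Lu_k)^2}\le\frac{l\theta_l}{(2Lu_k)^2}.
$$

This proves the three stages, and with them (7) for $k+1$.

**Step 4: The bounds.** At every step of epoch $k$, the stages and (6) give

$$
t\,\|s^l[t]-a^l\|_\infty\le\frac{\theta_l}{16L}+\theta_l\frac{p_l+2}{p_l+1}\le2\theta_l.
$$

Since $(1+1/L)^{l-1}<e$, we have $2\theta_l\le2^{14}L^3K^{l-1}A$.

Each neuron fires once per epoch, and its spike in epoch $k$ occurs after step $2^{2^k}$. Hence $N(T)\le1+\log_2\log_2T$ for all $T\ge2$. $\square$
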